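# Diagonal Spectral Encodings of Length √log n Determine Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to make eigenvector features sign and basis invariant is to keep only the diagonals of powers of a graph matrix. This gives closed-walk counts, random walk return probabilities, and the Taylor coefficients of heat kernel signatures. Such encodings store nothing about pairs of nodes, and they can fail even on trees. We prove that they are nevertheless lossless on sparse random graphs. For a random graph with prescribed irregular degrees, all at least three and with light tails, the first $O(\sqrt{\log n})$ powers determine the graph among all graphs with high probability. A polynomial time algorithm recovers every edge. For bounded degrees this order is optimal, and the encoding has $O(\log n)$ bits per node. In particular, these graphs are determined by their eigenvalues and angles, and a SignNet with no access to the edges is universal on them. For Erdős–Rényi graphs of constant average degree, where exact recovery from closed-walk counts is impossible, we recover all but an arbitrarily small fraction of the 2-core.

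## 1 Introduction

Eigenvectors are popular positional encodings for graphs, but each is defined only up to a sign, or up to a change of basis in its eigenspace. Lim et al. (2023) designed SignNet and BasisNet to respect these symmetries. They observed that many node encodings in use are diagonals of spectral filters, and that BasisNet computes the classical graph angles. All of these quantities depend only on the eigenvalues and the entrywise absolute values of the eigenvectors.

How much of the graph survives this loss of signs? Lim et al. point to connectivity, closed walks, and the number of cycles of length at most five. They also point to non-isomorphic trees with equal eigenvalues and angles, and they use message passing to separate those. Arvind et al. (2023) ask whether eigenvalues and angles identify almost all graphs. For graph learning, the relevant form of this question has further constraints: the graphs are sparse, the encodings are short, and their precision is limited.

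We answer the question in this form. On typical sparse irregular graphs of minimum degree three, **the whole graph survives**. The edges can be computed from the node encodings alone. For a fixed bounded degree distribution, length $\Theta(\sqrt{\log n})$ is necessary and sufficient. We know of no earlier result that identifies random graphs of bounded average degree from these invariants, at any length.

The proof turns a classical equation for Green functions on trees into a test for neighborhoods. If a wrong neighborhood passed the test, the rest of the graph would predict the walk counts of an unexplored branch. The $j$th generation of that branch supplies order $j$ unpredictable bits, so $K$ steps supply order $K^2$ bits. This defeats polynomially many wrong candidates once $K^2$ is a large multiple of $\log n$.

## 2 Decoding Sign and Basis Invariant Encodings

Let $G$ be a simple graph on $[n]$, with adjacency matrix $A$, degrees $d_v$, degree matrix $D$, and neighborhoods $\partial v$. Throughout, $M$ is any one of
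$$A,\qquad L=D-A,\qquad \hat A=D^{-1/2}AD^{-1/2}.$$
Put $\omega_{uv}=1$ in the first two cases and $\omega_{uv}=1/(d_ud_v)$ in the third. Then $M_{uv}^2=\omega_{uv}$ on every edge.

**Diagonal encodings.** The *encoding of length $K$* assigns to each node $v$ the vector
$$\big(d_v,\ M_{vv},\ (M^2)_{vv},\ \ldots,\ (M^K)_{vv}\big).$$
For $A$ these are closed-walk counts (You et al., 2021). For $\hat A$ they are random walk return probabilities (Dwivedi et al., 2022). For $L$ they give the Taylor coefficients of the heat kernel signature (Sun et al., 2009). The degree is redundant for $A$ and $L$.

**Invariance.** For any orthonormal eigenbasis $w_1,\ldots,w_n$ with eigenvalues $\lambda_i$,
$$(M^j)_{vv}=\sum_i\lambda_i^j\,|w_i(v)|^2. \tag{1}$$
The encoding is therefore sign and basis invariant. It is the output of a SignNet that applies the map $(w,\lambda)\mapsto(\lambda^jw^2/2)_{j\le K}$ entrywise and sums over eigenvectors.

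### 2.1 Warmup: Decoding One Node

Let $t$ be a formal variable, and set
$$R=(I-tM)^{-1},\qquad g_v=R_{vv},\qquad \theta(y)=\tfrac12\big(\sqrt{1+4y}-1\big).$$
The encoding gives every $g_v$ modulo $t^{K+1}$. For a candidate neighborhood $S\not\ni v$, define
$$\Psi_{v,S}=(1-tM_{vv})g_v-1-\sum_{z\in S}\theta\big(t^2\omega_{vz}\,g_vg_z\big). \tag{2}$$
This series can also be computed from the encoding modulo $t^{K+1}$.

**Proposition 1.** *In any graph, $\Psi_{v,\partial v}\equiv0\pmod{t^{r+1}}$ if and only if $v$ lies on no cycle of length at most $r$.*

On trees this is a known identity (Aomoto, 1991). Our main task is to show that wrong neighborhoods do not satisfy it.

### 2.2 Decoding the Whole Graph

The decoder uses a constant $k$ and a length $K_0\le K$. A cycle is *short* if its length is at most $K_0$.

**Stage 1: peeling.** Initially no edges are known. Look for an unsolved node $v$ with at most $k$ unknown edges, together with a set $S\not\ni v$ of size $d_v$ that contains its known neighbors and satisfies
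$$\Psi_{v,S}\equiv0\pmod{t^{K_0+1}}.$$
Join $v$ to $S$ and mark $v$ solved. Repeat for as long as possible.

**Stage 2: short cycles.** Let $Z$ be the set of unsolved nodes and $G_0$ the graph found so far. For each $v\in Z$, try every short cycle $C'$ through $v$ on nodes of $Z$. Accept $C'$ if $G_0+C'$ reproduces $g_v$ modulo $t^{K+1}$, with matrix entries computed from the given degrees. Join $v$ to its two neighbors on an accepted cycle.

## 3 Theoretical Power on Sparse Random Graphs

Fix a graphical degree sequence with $m$ edges and maximum degree $\Delta$. Let
$$q(j)=\frac{j\,|\{v:d_v=j\}|}{2m},\qquad \gamma=1-\max_jq(j),\qquad \ell=\sqrt{\log n}+\log(1/\gamma).$$
Thus $q$ is the degree distribution at the end of a random edge, and $\gamma$ measures irregularity. Let $G$ be uniform among simple graphs with these degrees. We write *whp* for "with probability tending to one as $n\to\infty$."

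### 3.1 Short Encodings Determine Every Edge

**Theorem 1.** *For every $B$ there are $C,c>0$ with the following property. Suppose that*
$$\min_vd_v\ge3,\qquad \sum_vd_v^3\le Bn,\qquad \ell\log\Delta\le c\log n.$$
*Then whp $G$ is the only graph on $[n]$ with its encoding of length $\lceil C\ell\rceil$. Moreover, whp the decoder recovers $G$ from this encoding in time $2^{O(\ell^2)}$.*

If $\gamma$ is bounded below, the length is $O(\sqrt{\log n})$ and the time is polynomial. This covers every fixed distribution on $\{3,\ldots,\Delta\}$ with at least two values.

It also covers the $j$-core of $G(n,\lambda/n)$, regarded as a graph in its own right, for $j\ge3$ and fixed $\lambda$ above the core threshold. That core is uniform given its degrees. These are whp at most $\log n$ and asymptotically truncated Poisson (Cooper, 2004).

The dependence on both $n$ and $\gamma$ is optimal for bounded degrees.

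**Theorem 2.** *For every $\Delta$ there is $c'>0$ with the following property. Suppose that all degrees lie in $[3,\Delta]$, that $\gamma>0$, and that $K\le c'\ell$. Then whp at least $n^{n/4}$ pairwise non-isomorphic graphs have the same encoding of length $K$ as $G$.*

**Precision.** For fixed $\Delta$, all entries of the encoding are multiples of $(\Delta!)^{-K}$ and have size $2^{O(K)}$. If $\gamma$ is bounded below, rounding therefore corrects arbitrary errors up to $2^{-C'\sqrt{\log n}}$, for a constant $C'$. Each node needs $O(\log n)$ bits in total. The counting in Appendix C shows that every lossless encoding needs this order.

### 3.2 Eigenvalues and Angles Are Complete

The *angles* of a graph are the lengths of the projections of the coordinate vectors onto its eigenspaces. Its *polynomial deck* is the multiset of adjacency characteristic polynomials of its node-deleted subgraphs.

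**Corollary 1.** *Under the hypotheses of Theorem 1, whp each of the following determines $G$ up to isomorphism among all graphs:*

1. *the eigenvalues and angles of $A$, or those of $L$;*
2. *the eigenvalues and the entrywise absolute values of any orthonormal eigenbasis of $A$, or of $L$;*
3. *the polynomial deck.*

**Corollary 2.** *Under the same hypotheses, there is a set of graphs of probability $1-o(1)$ on which the following holds. Every permutation invariant or equivariant function can be approximated arbitrarily well by an entrywise SignNet followed by DeepSets. Neither network receives the edges. For $M=\hat A$, the degrees are supplied as node features.*

### 3.3 Short Encodings Recover the Core of an Erdős–Rényi Graph

Some restriction on low degrees is needed for exact recovery. There are non-isomorphic trees with the same adjacency eigenvalues and angles (Cvetković, 1988), and every fixed tree is whp a component of $G(n,\lambda/n)$. Exchanging one such component for its mate preserves all closed-walk counts. The 2-core, which is the largest subgraph of minimum degree at least two, can still be recovered almost entirely.

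**Theorem 3.** *For every $\lambda>1$ and $\varepsilon>0$ there are a constant $C$ and a polynomial time algorithm with the following property. Given the encoding of length $\lceil C\sqrt{\log n}\rceil$ of $G(n,\lambda/n)$, the algorithm outputs a set of pairs of nodes. For large $n$, the expected number of 2-core edges that it misses, plus the expected number of non-edges that it outputs, is at most $\varepsilon n$.*

## 4 Related Work

**Spectral invariants of typical graphs.** The closest work is by Arvind et al. (2023). They show that almost all graphs are identified by a stronger invariant, which includes off-diagonal entries of the eigenprojectors. Fuhlbrück et al. (2024) show that closed-walk counts distinguish the nodes within one random graph. Spier (2025) reconstructs almost all graphs from the paired polynomial decks of the graph and its complement. Xiang (2026) proves that almost all graphs are determined by their generalized spectrum. These results concern $G(n,1/2)$. Van de Berg and Van Werde (2026) study determination by the spectrum in the sparse regime.

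**Expressive power of positional encodings.** Fürer (2010), Zhang et al. (2024), and Hordan et al. (2026) give worst-case limits on spectral invariants and networks. Liu et al. (2026) study what the return probabilities at a single node leave undetermined. Our decoder uses relations among the encodings of different nodes.

**Reconstruction from local data.** Hoskins et al. (2018) recover graphs from pairwise random walk statistics. Shotgun assembly (Mossel and Ross, 2019) matches overlapping rooted neighborhoods. A diagonal encoding provides neither kind of data. Besides Aomoto's identity, we borrow the idea that successive sphere sizes supply fresh randomness, which goes back to Bollobás (1982).

## 5 Conclusion and Discussion

Discarding every eigenvector sign loses no information on the random graphs of Theorem 1. For bounded degrees and $\gamma\ge n^{-c}$, with $c$ small, the required encoding length is $\Theta(\sqrt{\log n}+\log(1/\gamma))$.

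Our upper bound does not cover regular graphs, dense graphs, or graphs with many short cycles. We have not found the leading constant of the threshold, and the exponent in the running time is large. Corollary 2 concerns representation only, and gives no bound on network size or training cost.

## References

- K. Aomoto. Point spectrum on a quasi homogeneous tree. *Pacific J. Math.*, 1991.
- V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. arXiv:2310.04391, 2023.
- B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.
- C. Cooper. The cores of random hypergraphs with a given degree sequence. *Random Structures Algorithms*, 2004.
- D. Cvetković. Constructing trees with given eigenvalues and angles. *Linear Algebra Appl.*, 1988.
- V. P. Dwivedi et al. Graph neural networks with learnable structural and positional representations. *ICLR*, 2022.
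- F. Fuhlbrück, J. Köbler, O. Verbitsky, M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690, 2024.
- M. Fürer. On the power of combinatorial and spectral invariants. *Linear Algebra Appl.*, 2010.
- S. Hordan, N. Dym, T. Seppelt. Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- J. Hoskins, C. Musco, C. Musco, C. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386, 2018.
- S. Janson. The probability that a random multigraph is simple. *Combin. Probab. Comput.*, 2009.
- D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
- Y. Liu et al. Nodes that share their early random-walk return probabilities. arXiv:2604.17324, 2026.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
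- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
- N. Segol, Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.
- T. J. Spier. Efficient reconstruction of the characteristic polynomial. arXiv:2503.17853, 2025.
- J. Sun, M. Ovsjanikov, L. Guibas. A concise and provably informative multi-scale signature based on heat diffusion. *Comput. Graph. Forum*, 2009.
- N. Van de Berg, A. Van Werde. Are sparse graphs typically determined by their spectrum? arXiv:2602.22757, 2026.
- Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.
- J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. *AAAI*, 2021.
- B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

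## A Definitions, Notation, and Background

Logarithms have base two, and $n$ is sufficiently large. A ball is the subgraph induced by the nodes within a given distance.

**Walks.** The weight of a walk is the product of its entries of $M$. For $M=L$, a step may stay in place. The nonzero off-diagonal entries have a common sign, so the weights of shortest paths or shortest cycles never cancel. The matrix $M_\Gamma$ of a subgraph or modified graph $\Gamma$ always uses the original degrees. Isolated nodes have zero rows in $\hat A$ and are ignored.

**The pairing model.** Give each node $v$ a set of $d_v$ half-edges, and match all half-edges uniformly. Pairs may be revealed one at a time. Conditioned on being simple, the resulting graph is uniform. If $\sum d_v^2=O(m)$, the probability of being simple is bounded below (Janson, 2009). It therefore suffices to bound the probability that the pairing is simple and a bad event occurs.

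**Anti-concentration.** We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If $z$ independent real random variables each have all atoms at most $1-\gamma$, then their sum has all atoms at most $C_0/\sqrt{\gamma z}$. The constant $C_0$ is absolute.

**Free edges.** Let $X$ be a set of nodes and $xy$ an edge with $x\in X$. The oriented edge $(x,y)$ is *free for $X$* if the ball of radius $2K+1$ about $y$ in $G-xy$ is a tree that avoids $X$. We associate three objects with a free edge.

- The *branch* $T$ is the ball of radius $K$ about $y$ in $G-xy$. Its generation $j$ consists of the nodes at distance $j-1$ from $y$.
- The *base* $\Gamma$ consists of $X$ and all edges of $G-xy$ with an endpoint within distance $K-1$ of $X$ in $G-xy$. It is disjoint from $T$.
- The *excursion series* is $\sigma=t^2\omega_{xy}\big((I-tM_T)^{-1}\big)_{yy}$. It counts weighted walks that leave $x$ through $y$ and return to $x$ only at the end.

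## B Proofs of Exact Recovery

### B.1 The Neighborhood Test

*Proof of Proposition 1.* For an edge $uv$, let $h_{uv}=tM_{uv}R_{uv}$. The $(v,v)$ entry of $(I-tM)R=I$ gives
$$(1-tM_{vv})g_v-1=\sum_{u\in\partial v}h_{uv}. \tag{3}$$
The inverse of the block of $R$ on $\{u,v\}$ is a Schur complement of $I-tM$. Comparing off-diagonal entries gives
$$\frac{R_{uv}}{g_ug_v-R_{uv}^2}=tM_{uv}+W,$$
where $W$ counts weighted walks from $u$ to $v$ of length at least two whose interiors avoid $u$ and $v$. Multiplying by $tM_{uv}(g_ug_v-R_{uv}^2)$, we get
$$h_{uv}+h_{uv}^2=t^2\omega_{uv}g_ug_v+tM_{uv}W\,(1+O(t)).$$

Let $j$ be the length of a shortest cycle through $uv$, and let $\kappa\ne0$ be the total weight of such cycles. Then $tM_{uv}W=\kappa t^j+O(t^{j+1})$. Since $\theta(y)+\theta(y)^2=y$,
$$h_{uv}=\theta(t^2\omega_{uv}g_ug_v)+\kappa t^j+O(t^{j+1}). \tag{4}$$
If $uv$ lies on no cycle, both error terms vanish. Substitute (4) into (3). The lowest error terms have a common sign, so the order of $\Psi_{v,\partial v}$ equals the length of a shortest cycle through $v$. ∎

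### B.2 A False Equation Predicts a Random Branch

Let $(x,y)$ be free for $X$. For any series $\sigma$ divisible by $t^2$, define
$$R[\sigma]=(I-tM_\Gamma-\sigma e_xe_x^\top)^{-1},\qquad g_z[\sigma]=R[\sigma]_{zz}.$$
Let $\delta(z)$ be the distance from $z$ to $x$ in $\Gamma$, and let $\delta(S)=\min_{z\in S}\delta(z)$. We read $t^\infty$ as zero.

**Lemma 1.** *Let $z$ be within distance one of $X$ in $G-xy$. For the true excursion series $\sigma$, we have $g_z\equiv g_z[\sigma]\pmod{t^{K+1}}$. For any $\sigma,\sigma'$ divisible by $t^2$,*
$$g_z[\sigma]-g_z[\sigma']=(\sigma-\sigma')\,t^{2\delta(z)}\,(c_z+O(t)),\qquad c_z>0.$$

*Proof.* A closed walk of length at most $K$ from $z$ uses only the base, the branch, and the edge $xy$ joining them. Eliminating the branch by a Schur complement proves the first claim.

By the resolvent identity, the difference in the second claim is $(\sigma-\sigma')R[\sigma]_{zx}R[\sigma']_{xz}$. Each of the last two factors equals $t^{\delta(z)}(\pi+O(t))$, where $\pi\ne0$ is the total weight of the shortest paths from $z$ to $x$. Take $c_z=\pi^2$. ∎

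**Lemma 2.** *Let $v$ and all nodes of $S\not\ni v$ be within distance one of $X$ in $G-xy$. Suppose that $\delta(v)\ne\delta(S)+1$, and let $\delta$ be the smaller of these two numbers. Fix $r\le K$ and a series $\sigma_0$ divisible by $t^2$. Given the base, the congruence*
$$\Psi_{v,S}\equiv\sigma_0g_v\pmod{t^{r+1}}$$
*allows at most one value of $\sigma$ modulo $t^{r+1-2\delta}$.*

*Proof.* Replace each $g_z$ by $g_z[\sigma]$, and use the identity
$$\theta(y)-\theta(y')=\frac{y-y'}{1+\theta(y)+\theta(y')}.$$
By Lemma 1, the values of $\Psi_{v,S}-\sigma_0g_v$ at $\sigma$ and $\sigma'$ differ by $\sigma-\sigma'$ times
$$t^{2\delta(v)}(c_v+O(t))-\sum_{z\in S}t^{2\delta(z)+2}(\omega_{vz}c_z+O(t)).$$
The variation of $g_v$ inside $\theta$ and in $\sigma_0g_v$ is absorbed in the first $O(t)$. The leading coefficients in the sum are positive, and the sum has a different order from the first term. The whole expression therefore has order exactly $2\delta$. ∎

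**Lemma 3.** *Consider the pairing model with $m=\Omega(n)$. Fix $X$ with $|X|\Delta^{K+1}\le n^{1/10}$, and a half-edge $e$ at some $x\in X$. Reveal the base by exploring from $X$ without using $e$. Let $\tau$ be a series determined by the base. Fix $r\le K+1$, a set $J$ of positive integers at most $(r-3)/2$, and numbers $z_j\ge1$.*

*Consider the event that $e$ forms a free edge, generation $j$ has at least $z_j$ nodes for all $j\in J$, and $\sigma\equiv\tau\pmod{t^r}$. Its conditional probability is at most*
$$2\prod_{j\in J}\frac{C_0}{\sqrt{\gamma z_j}}.$$
*If all degrees are at least three and $r\ge50\ell$, the bound $2^{-r^2/20}$ holds with no condition on generation sizes.*

*Proof.* If revealing the base pairs $e$, then $e$ does not form a free edge. Otherwise, explore from $e$ in breadth-first order. For the edge to be free, each step must reach a new node.

At most $O(n^{1/10})$ pairs are revealed in all. So a step reaches a new node of degree $j$ with probability at most $q(j)(1+O(n^{-9/10}))$. Each possible branch is therefore at most twice as likely as in a tree whose degrees are independent with law $q$. We work in that tree.

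Condition on the degrees in generations before $j$. This fixes the nodes $w$ of generation $j$. Their degrees first enter $\sigma$ as follows.

| $M$ | Coefficient | Walks whose weight or number involves $d_w$ | Factor $\eta(d_w)$ |
|---|---|---|---|
| $\hat A$ | $t^{2j}$ | straight to $w$ and back | $1/d_w$ |
| $L$ | $t^{2j+1}$ | straight to $w$, one step in place, and back | $d_w$ |
| $A$ | $t^{2j+2}$ | straight to a child of $w$ and back | $d_w-1$ |

In each case, the indicated coefficient equals $b_0+\sum_wb_w\eta(d_w)$. The numbers $b_0$ and $b_w\ne0$ depend only on earlier degrees, and $\eta$ is injective. If the generation has at least $z_j$ nodes, this coefficient matches that of $\tau$ with probability at most $C_0/\sqrt{\gamma z_j}$. Successive conditioning proves the first bound.

If all degrees are at least three, generation $j$ has at least $2^{j-1}$ nodes. Use every $j\le(r-3)/2$. The logarithm of the bound is then at most
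$$-\frac{r^2}{16}+\frac r4\log\frac1\gamma+O(r)\le-\frac{r^2}{20}.\qquad∎$$

### B.3 Proof of Theorem 1

We may assume that $B\ge27$ is an integer. Set
$$k=16B,\qquad K_0=\lceil C_1\ell\rceil,\qquad K=C_2K_0,\qquad \Lambda=(2k+1)(4K+5).$$
Choose the integer $C_1$ large in terms of $B$, and then the integer $C_2$ large. Finally choose $c$ small enough that $\Delta^{\Lambda+1}\le n^{1/10}$. By Lemma 4, whp:

- **(a)** every ball of radius $\Lambda$ contains at most one cycle;
- **(b)** every nonempty set $U$ contains a node with fewer than $k$ neighbors in $U$.

**Step 1: a wrong neighborhood has a free edge.** Let $S\not\ni v$ have size $d_v$. Suppose that $Y=S\triangle\partial v$ is nonempty and $|Y|\le2k$. Since the two sets have equal size, $|Y|\ge2$. Put $X=Y\cup\{v\}$. We claim that (a) gives an edge $(x,y)$ with $x\in Y$ that is free for $X$.

Consider the subgraph induced by the nodes within distance $2K+2$ of $X$. Each component lies in a ball of radius $\Lambda$, so it has at most one cycle. In each component that meets $Y$, let $H$ be the smallest connected subgraph containing its nodes of $X$ and its cycle, if there is one. Every leaf of $H$ lies in $X$, and
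$$\sum_{z\in H}(\deg_Hz-2)\le0.$$
If every node of $Y$ had degree at least three in its $H$, then only $v$ could be a leaf. Summing over these components would give $|Y|-1\le0$, which is false.

Hence some $x\in Y$ has $\deg_Hx\le2<d_x$. Choose an edge $xy$ outside $H$. It is a bridge of its component, and the side containing $y$ is a tree disjoint from $H$. That side contains the ball of radius $2K+1$ about $y$ in $G-xy$. So $(x,y)$ is free.

**Step 2: no wrong neighborhood passes.** For this edge there are two cases. If $x\in\partial v\setminus S$, then $\delta(v)=1$ and $\delta(S)\ge1$. If $x\in S\setminus\partial v$, then $\delta(S)=0$ and $\delta(v)\ge2$. In both cases Lemma 2 applies with $\delta=1$. Passing the test therefore forces $\sigma$ modulo $t^{K_0-1}$ to take a value determined by the base.

There are at most $n^{2k+2}$ choices of $v$, the sets $S\setminus\partial v$ and $\partial v\setminus S$, the node $x$, and a half-edge at $x$. For each choice, the base determines $S$. By Lemma 3, the probability that (a) holds and some such wrong set passes is at most
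$$n^{2k+2}\,2^{-(K_0-1)^2/20}=o(1).$$

**Step 3: peeling leaves exactly the short cycles.** As long as the known edges are correct, every candidate in Stage 1 satisfies $|S\triangle\partial v|\le2k$. By Step 2 and induction, Stage 1 makes no mistakes.

Let $Z^*$ be the set of nodes on short cycles. By Proposition 1, none of them is solved. Property (a) has three consequences: short cycles are disjoint, every edge within $Z^*$ belongs to a short cycle, and every node outside $Z^*$ has at most one neighbor in $Z^*$.

Suppose that some nodes outside $Z^*$ remain unsolved. By (b), one of them has fewer than $k$ neighbors among these nodes, and so has at most $k$ unknown edges. Its true neighborhood passes by Proposition 1, which contradicts termination. Thus $Z=Z^*$, and $G_0$ is $G$ with the edges of its short cycles removed.

**Step 4: the short cycles are recovered.** By (a), a walk of length at most $K$ from $v\in Z$ meets only one short cycle. The true cycle through $v$ is therefore accepted.

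Suppose that an accepted cycle $C'$ gives $v$ a wrong pair of neighbors. Let $x$ be a neighbor of $v$ on its true cycle that is not adjacent to $v$ on $C'$. Let $X$ be the node set of all true short cycles that meet $C'$. There are at most $K_0$ such cycles. Since $d_x\ge3$, some edge $xy$ lies outside the cycle through $x$. By (a), this edge is free for $X$, and its base and branch meet no other short cycle.

Let $\Gamma'$ be the base with the edges of these true cycles replaced by $C'$. The proof of Lemma 1 applies to both $\Gamma$ and $\Gamma'$. Acceptance means that
$$g_v^{\Gamma}[\sigma]-g_v^{\Gamma'}[\sigma]\equiv0\pmod{t^{K+1}}.$$
The distance from $v$ to $x$ is one in $\Gamma$ and at least two in $\Gamma'$. So the values of the left side at $\sigma$ and $\sigma'$ differ by $(\sigma-\sigma')t^2(\omega_{vx}+O(t))$. The base and $C'$ therefore determine $\sigma$ modulo $t^{K-1}$.

Take a union bound over lists of at most $K_0$ disjoint short cycles, specified by their half-edges. By Lemma 4(c), the probabilities that these lists are present sum to $2^{O(K_0^2)}$. Whether a list is present is determined by the base. Given a list, there are $2^{O(K_0^2)}$ choices of $C'$, $v$, $x$, and the half-edge at $x$. The implied constants depend only on $B$. Lemma 3 bounds the probability that (a) holds and a wrong pair is accepted by
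$$2^{O(K_0^2)}\,2^{-(K-1)^2/20},$$
which is $o(1)$ for large $C_2$.

Lemma 4(c) and Markov's inequality also give $|Z|\le B^{2K_0}$ whp. The running time is then $n^{O(k)}+n^{O(1)}|Z|^{K_0}=2^{O(\ell^2)}$.

**Step 5: uniqueness among all graphs.** Call a graph with the prescribed degrees *good* if the decoder recovers it, and *bad* otherwise. We have shown that bad graphs form an $o(1)$ fraction.

Any graph with the same encoding as $G$ has the prescribed degrees. Distinct good graphs have distinct encodings, so each bad graph shares its encoding with at most one good graph. The number of graphs whose encoding is not unique is therefore at most twice the number of bad graphs. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 1.* By (1), the data in parts 1 and 2 determine the multiset of node encodings. Any graph with the same multiset can be relabeled to have the same encoding at every node. Theorem 1 then shows that it equals $G$.

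For part 3, let $\chi$ and $\chi_v$ be the characteristic polynomials of $G$ and $G-v$. Then
$$\chi'=\sum_v\chi_v,\qquad \frac{\chi_v(z)}{\chi(z)}=\sum_{j\ge0}(A^j)_{vv}\,z^{-j-1}.$$
The deck thus determines $\chi$ except for its constant term. That term does not affect $(A^j)_{vv}$ for $j<n$, so the deck determines the multiset of node encodings. ∎

*Proof of Corollary 2.* Consider all graphs on $[n]$ whose encoding is unique. This finite set is closed under relabeling. On it, the target is an invariant or equivariant function of the encoding. Extend that function continuously and average over permutations. DeepSets approximates the extension on compact sets (Segol and Lipman, 2020). An entrywise SignNet approximates the encoding by (1). ∎

## C Proof of the Lower Bound

*Proof of Theorem 2.* By the pairing model, the number of graphs with the given degrees is at least a constant times
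$$\frac{(2m-1)!!}{\prod_vd_v!}\ge n^{3n/2}\,2^{-O(n)}.$$
Each entry $(M^j)_{vv}$ takes $2^{O(j)}$ possible values, so a node encoding takes $2^{O(K^2)}$ values. These constants depend only on $\Delta$. We claim that, for small $c'$, whp the encoding of $G$ lies in a fixed set of size $n^{n/10}2^{O(n)}$.

If $\log(1/\gamma)\le\sqrt{\log n}$, then $K\le2c'\sqrt{\log n}$, and the claim follows at once.

Otherwise $K\le2c'\log(1/\gamma)$. Since $\gamma\ge1/(2m)$, a small $c'$ ensures that $\Delta^{K+1}\le\min(\gamma^{-1/2},n^{1/10})$. Call a node *exceptional* if its ball of radius $K$ contains a cycle, or contains a node whose degree differs from the dominant one.

The exploration in Lemma 4(a) shows that the expected number of nodes of the first kind is $O(n^{1/5})$, so whp there are at most $\sqrt n$. There are $O(\sqrt\gamma\,n)$ nodes of the second kind. All other nodes have the encoding of the regular tree. The number of possible encodings is therefore at most
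$$2^n\,2^{O(K^2(\sqrt\gamma\,n+\sqrt n))}=2^{O(n)},$$
which proves the claim.

Encodings in this set that are shared by fewer than $n^{1.3n}$ graphs account for at most $n^{1.4n}2^{O(n)}$ graphs. This is a vanishing fraction. So whp at least $n^{1.3n}$ graphs share the encoding of $G$, and they form at least $n^{1.3n}/n!\ge n^{n/4}$ isomorphism classes. ∎

## D Proof for Erdős–Rényi Graphs

*Proof of Theorem 3.* We choose constants $k,a,b,s,C$ in that order, and put $K=\lceil C\sqrt{\log n}\rceil$. Congruences are modulo $t^{K+1}$ unless stated otherwise.

Call $(x,y)$ *small* if $xy$ is a bridge whose side containing $y$ is a tree with at most $s$ nodes. Call $(x,y)$ *rich* if the ball of radius $2K+1$ about $y$ in $G-xy$ is a tree whose generation $j$ has at least $\lambda^{j/2}$ nodes for all $s\le j\le K$.

Suppose that $(p,x)$ is small, with tree $T$ on the side of $x$. Put $\alpha=((I-tM_T)^{-1})_{xx}$. Splitting walks at the bridge gives
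$$g_x=\alpha+t^2\omega_{px}\alpha^2g_p,\qquad h_{px}=t^2\omega_{px}\alpha\,g_p. \tag{5}$$

**The algorithm.** First, discard $x$ if the first equation in (5) holds as a congruence for some $p\ne x$ and some rooted tree with at most $s$ nodes, imagined as hanging from $p$ with root $x$.

Next, consider each remaining $v$ with $d_v\le k$. List all sets $S\not\ni v$ of at most $k$ remaining nodes such that $\Psi_{v,S}\equiv\sigma_0g_v$. Here $\sigma_0$ ranges over sums of the excursion series of at most $k$ trees hanging from $v$, each with at most $s$ nodes. If the list is nonempty, output $vu$ for every $u$ that belongs to all listed sets. The algorithm runs in polynomial time.

**Typical nodes.** Call $v$ *typical* if its ball of radius $3K$ is a tree and the following hold. "Outward" means directed away from $v$.

1. Every oriented edge within distance $2a+b+3$ of $v$ is small or rich.
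2. Beyond each rich edge $(v,u)$ there are $k+1$ rich outward edges that start at distance $a$ from $u$.
3. For each $x$ within distance $2a+1$ of $v$, beyond each rich outward edge at $x$ there are $k+1$ rich outward edges that start at distance $b$ from $x$.

The ball of radius $3K$ can be coupled with a Poisson$(\lambda)$ Galton–Watson tree with error $o(1)$. Almost surely, every infinite branch of that tree has at least $\lambda^{j/2}$ nodes in each sufficiently late generation $j$. The number of its nodes in generation $j$ with infinitely many descendants also tends to infinity. Both facts follow from the Kesten–Stigum theorem (see Lyons and Peres, 2016).

Choose $a$ and then $b$ so that conditions 2 and 3 are likely with "infinite" in place of "rich." Then choose $s$ so that, with probability close to one, all finite branches in the range of condition 1 are small and all infinite ones are rich. For any fixed $k$, this makes the probability of being atypical arbitrarily small.

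**Excluding false equations.** Condition on the degree sequence. Whp it has $m=\Theta(n)$, $\sum d_v^2=O(n)$, $\Delta\le\log n$, and $\gamma$ bounded below. Given its degrees, the graph is uniform.

Suppose that an equation determines the excursion series of a free rich edge modulo $t^{K-O(1)}$. By Lemma 3, it holds with probability $2^{-\Omega(K^2)}$, with an implied constant depending only on $\lambda$. Below we consider $O(n^{k+3})$ choices of an equation and a half-edge. For large $C$, whp none of these events occurs. We assume this from now on.

**Discarding is correct near typical nodes.** Let $v$ be typical, and let $x$ be a non-isolated node within distance $2a+1$ of $v$.

Suppose that at most one edge leaving $x$ is rich. Let $p$ be the other end of that edge, or any neighbor if there is none. All other edges leaving $x$ are small, so $(p,x)$ is not rich. It is then small by condition 1, and $x$ is discarded by (5).

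Suppose instead that two edges leaving $x$ are rich. For any $p\ne x$, one of them is free for $\{x,p\}$. By Lemma 1, the values of $g_x-\alpha-t^2\omega_{px}\alpha^2g_p$ at $\sigma$ and $\sigma'$ differ by $(\sigma-\sigma')(1+O(t))$. The discarding equation would therefore determine $\sigma$, which we have excluded. So $x$ remains.

**The output is correct at typical nodes.** Let $v$ be a typical remaining node with $d_v\le k$. It has at least two rich edges. If $(v,u)$ is rich, then so are $(u,v)$ and some outward edge at $u$, so $u$ also remains. By (3), (4), and (5), the set $\{u:(v,u)\text{ is rich}\}$ is listed. Hence only true edges are output at $v$.

Suppose that a listed set $S$ omits a node $u$ with $(v,u)$ rich. There are two cases.

- *No node of $S$ lies beyond $u$ within distance $2a$ of $u$.* Since $|S|\le k$, one of the $k+1$ edges $(y,y')$ from condition 2 is free for $S\cup\{v,y\}$. Measuring distances to $y$, we have $\delta(v)=a+1$ and $\delta(S)\ge a+1$.
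- *Some $x\in S$ lies beyond $u$ within that distance.* Since $x$ remains, it has a rich outward edge. One of the edges $(y,y')$ from condition 3 is free for $S\cup\{v,y\}$. Now $\delta(S)\le b$ and $\delta(v)\ge b+2$.

In both cases, Lemma 2 shows that the listing equation determines $\sigma$ modulo $t^{K-O(1)}$, which we have excluded. So every rich edge leaving $v$ is output.

No edge of the 2-core is small. A typical node of the 2-core with degree at most $k$ therefore remains, and all its core edges are output. The expected number of errors is at most
$$n\Big(\mathbb E\big[d_v\mathbf 1_{d_v>k}\big]+2k\,\mathbb P(v\text{ is atypical})\Big)+o(n).$$
Choosing $k$ large, and then $a,b,s$ as above, makes this at most $\varepsilon n$. ∎

## E Useful Lemmas

The following estimates are standard. We include proofs for the range of parameters used in Appendix B.3.

**Lemma 4.** *In the pairing model, with the hypotheses of Theorem 1 and the parameters of Appendix B.3:*

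- **(a)** *whp every ball of radius $\Lambda$ contains at most one cycle;*
- **(b)** *whp every nonempty set $U$ spans fewer than $8B|U|$ edges, and so contains a node with fewer than $k$ neighbors in $U$;*
- **(c)** *for $j\le K_0$, the expected number of lists of $j$ disjoint short cycles, each with a starting node and a direction, is at most $B^{j(K_0+1)}$.*

*Proof.* (a) Exploring one ball reveals at most $N=\Delta^{\Lambda+1}\le n^{1/10}$ pairs. Each step reaches an already visited node with probability $O(\Delta N/n)$. Two cycles require two such steps. A union bound over the centers gives a failure probability of $O(\Delta^2N^4/n)=o(1)$.

(b) Let $|U|=s$ and $j=8Bs$. By Hölder's inequality, $U$ has at most $V=(Bn)^{1/3}s^{2/3}$ half-edges. Since $(2m-1)!!\ge(2m/e)^m$, any $j$ prescribed disjoint pairs are present with probability at most $(e/2m)^j$. Using $2m\ge3n$, the probability that $U$ spans at least $j$ edges is at most
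$$\frac{V^{2j}}{2^j\,j!}\Big(\frac e{2m}\Big)^j\le\Big(\frac{(s/n)^{1/3}}4\Big)^j\le\Big(\frac{s^2}{4n^2}\Big)^s.$$
There are at most $(en/s)^s$ sets of size $s$, and $\sum_{s=1}^n(es/4n)^s=o(1)$.

(c) A cycle of length $h$ with a starting node and a direction is specified by $h$ nodes, each with an ordered pair of half-edges. There are at most $(\sum d_v^2)^h\le(Bn)^h$ choices. At most $K_0^2$ pairs are prescribed in the whole list, so each is present with conditional probability at most $1/n$. Each cycle therefore contributes a factor of at most $\sum_{h\le K_0}B^h\le B^{K_0+1}$. ∎
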